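\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}

\title{A short proof of universal approximation in Sobolev spaces for the Physics-Informed Broad Learning System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial differential equations (PDEs) can be solved by least squares in the span of randomly generated nodes, provided that this span approximates the solution together with its derivatives. For the Physics-Informed Broad Learning System (PIBLS), Yu et al.\ derive this property from a random embedding lemma and a quantitative approximation theorem for randomized networks. This article gives a half-page proof that needs neither. A function orthogonal to all sampled feature nodes is orthogonal to every monomial, and is therefore zero. The proof covers every bounded, non-constant, smooth activation and every integer Sobolev order, and the convergence is almost sure and uniform in the number of enhancement nodes. We also show that the sampling law cannot be prescribed arbitrarily, and we determine exactly which uniform laws give universal approximation.
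\end{abstract}

\section{Introduction}
Partial differential equations (PDEs) are often solved with networks whose hidden parameters are drawn at random and then frozen. Such a solver can only be as accurate as the span of its nodes. Since a PDE residual contains derivatives, the relevant question is whether this span becomes dense in a Sobolev space.

The Broad Learning System~\cite{BLS,BLSUA} is a network of this kind, with one layer of feature nodes and one of enhancement nodes. Yu et al.~\cite{Yu} adapted it to PDEs under the name PIBLS. Their main theorem~\cite[Theorem~1]{Yu} states that every continuous $u^*\in H^s(\Omega)$, with $s\in\{1,2\}$ and $\Omega$ a compact Lipschitz domain, is the $H^s$-limit of some sequence of PIBLS approximants satisfying Assumptions~\ref{a1}--\ref{a2} below. Their argument first shows that the feature map is an embedding, using $\varepsilon$-nets, Hoeffding's inequality, a characteristic kernel and the inverse function theorem. It then transports Sobolev norms to the embedded image and invokes a theorem of De Ryck et al.~\cite[Theorem~3.9]{DeRyck}, which rests on an integral representation and Monte Carlo estimates.

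For networks with one random layer, the usual qualitative argument has two stages. One quotes a deterministic density theorem, and then transfers it to sampled nodes~\cite{Hart,Neufeld,Darges}. The difficulty lies in the first stage, which is proved by Fourier analysis in~\cite{Hornik91} and through ridge functions in~\cite{Leshno,Pinkus}. Bounded weights are treated in~\cite{SW,Hornik93}, and analytic activations by elementary methods in~\cite{Park}. Convergence rates for random sigmoidal nodes require considerably more work~\cite{DeRyck,Fu}.

The ingredients of our proof are classical. Testing against an annihilator of the nodes is the method of Cybenko~\cite{Cybenko}. Producing monomials by differentiation in the weights is the idea of Leshno et al.~\cite{Leshno}; see also Hornik~\cite{Hornik93} and, for the multivariate identity used here, Mhaskar~\cite{Mhaskar}. These three papers are the closest to ours. That random samples approach every point of their support is used in~\cite{Hart,Darges}. The simplification comes from applying these ideas directly to the sampled nodes, in the inner product of $H^s(\Omega)$. Our contributions are the following.
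\begin{itemize}
\item We prove the theorem of~\cite{Yu} with no added hypothesis on the activations, the domain or the target (Theorem~\ref{main}). No approximation theorem for networks is quoted. The only approximation result used is the density of polynomials.
\item The theorem of~\cite{Yu} is an existence statement and does not name the sampling law. We show that it is false if read as a claim about every law in Assumption~\ref{a2} (Proposition~\ref{flat}). That stronger reading is true for analytic feature activations such as $\tanh$ (Proposition~\ref{analytic}).
\item For the uniform law on a prescribed interval $[-R,R]$, we show that universal approximation holds, with the limits taken in the order used in the proof in~\cite{Yu}, exactly when the feature activation is non-constant on $[-R,R]$ (Proposition~\ref{flat} and Theorem~\ref{sharp}).
\end{itemize}
The proof of the main theorem is complete at the end of Section~\ref{ua}. Section~\ref{results} treats prescribed laws.

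\section{Methodology}
This section fixes the notation for the network and records the identity on which the proof rests.

\subsection{The PIBLS structure}
Let $\x\in\R^D$ be a row vector, let $\phi$ and $\xi$ be activations, and fix the group sizes $k,q\ge1$. A network with $n$ feature groups and $m$ enhancement groups has the nodes
\begin{align*}
\phi_i(\x)&=\phi(\x\w_i+b_i), && 1\le i\le nk,\\
h_{n,j}(\x)&=\xi\Bigl(\sum_{i=1}^{nk}a_{ij}\phi_i(\x)+\beta_j\Bigr), && 1\le j\le mq.
\end{align*}
Its possible outputs form the linear span $V_{n,m}$ of these nodes. The feature parameters $\theta_i=(\w_i,b_i)$ are the first terms of one infinite random sequence. For each $n$ the same is true of the enhancement parameters, which may be reused or redrawn when $n$ changes.

\subsection{Analytical derivatives with respect to the weights}
The solver of~\cite{Yu} differentiates the nodes in $\x$. We differentiate them in $\w$. For $\sigma\in C^\infty(\R)$ and a multi-index $\alpha$, the chain rule gives
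\begin{equation}\label{identity}
\partial_{\w}^{\alpha}\,\sigma(\x\w+b)\big|_{\w=0}=\sigma^{(|\alpha|)}(b)\,\x^\alpha .
\end{equation}

\section{Universal approximation capability of PIBLS}\label{ua}

\begin{definition}[Sobolev Setting]
Throughout, $\Omega\subset\R^D$ is the closure of a bounded open set with Lipschitz boundary, and $s\ge0$ is an integer. The Hilbert space $H^s(\Omega)$ has the inner product
\[
\langle v,u\rangle=\sum_{|\gamma|\le s}\int_\Omega\partial^\gamma v\,\partial^\gamma u\,d\x .
\]
\end{definition}

We use the standard fact that \emph{polynomials are dense in $H^s(\Omega)$}. Indeed, the restrictions of functions $h\in C_c^\infty(\R^D)$ are dense~\cite[Theorem~3.22]{Adams}. Convolutions of $h$ with narrowing Gaussians converge to $h$ in $C^s(\Omega)$. Each convolution is entire, and so is the $C^s(\Omega)$-limit of its Taylor polynomials.

\begin{definition}[PIBLS Approximant]
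For $u^*\in H^s(\Omega)$, let $\hat u_{n,m}$ be the orthogonal projection of $u^*$ onto $V_{n,m}$, and put
\[
E_{n,m}=\|u^*-\hat u_{n,m}\|_{H^s(\Omega)}.
\]
\end{definition}

The output weights of $\hat u_{n,m}$ are given in closed form by the pseudoinverse of the Gram matrix of the nodes. The next two assumptions are those of~\cite{Yu}.

\begin{assumption}[Activations]\label{a1}
Each of $\phi,\xi:\R\to\R$ is a bounded $C^\infty$ function, and neither is constant.
\end{assumption}

\begin{assumption}[Sampling]\label{a2}
The scalar parameters are independent. Within each layer the weights share one law and the biases share one law. These laws are continuous (they have no atoms) and compactly supported.
\end{assumption}

Let $S$ and $B$ be the supports of the laws of the feature weights and feature biases, so that the law of $\theta_i$ has support $\Theta=S^D\times B$. Neither $S$ nor $B$ has an isolated point, since such a point would be an atom.

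\begin{lemma}[Monomials from Nodes]\label{mono}
Let $\sigma\in C^\infty(\R)$, let $S,B\subset\R$ have no isolated points, and suppose $0\in S$. Let $(\w_i,b_i)_{i\ge1}$ be dense in $\Theta=S^D\times B$, and let $V$ be the closed span in $H^s(\Omega)$ of the functions $\sigma(\x\w_i+b_i)$. Then $\x^\alpha\in V$ whenever $\sigma^{(|\alpha|)}$ does not vanish identically on $B$.
\end{lemma}

\begin{proof}
Let $v\perp V$ and set
\[
F(\w,b)=\langle v,\sigma(\x\w+b)\rangle .
\]
Since $\sigma$ is smooth and $\Omega$ is compact, $F$ is smooth and can be differentiated under the integral sign. It vanishes at each $(\w_i,b_i)$, hence on $\Theta$.

If a smooth function vanishes on $\Theta$, so do its first partial derivatives: as $S$ and $B$ have no isolated points, the difference quotients can be taken within $\Theta$. By induction, all derivatives of $F$ vanish on $\Theta$. In particular, by~\eqref{identity},
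\[
0=\partial_{\w}^{\alpha}F(0,b)=\sigma^{(|\alpha|)}(b)\,\langle v,\x^\alpha\rangle\qquad\text{for all }b\in B.
\]
Choosing $b\in B$ with $\sigma^{(|\alpha|)}(b)\ne0$ gives $\langle v,\x^\alpha\rangle=0$. Thus $\x^\alpha\in V^{\perp\perp}=V$.
\end{proof}

\begin{theorem}[Universal Approximation]\label{main}
Under Assumption~\ref{a1} there is $R_0>0$, depending only on $\phi$, with the following property. If the parameters are i.i.d.\ uniform on $[-R,R]$ with $R\ge R_0$, then almost surely, for every $\Omega$, every $s$ and every $u^*\in H^s(\Omega)$,
\begin{equation}\label{conv}
\lim_{n\to\infty}\ \sup_m\ \|u^*-\hat u_{n,m}\|_{H^s(\Omega)}=0 .
\end{equation}
The same conclusion holds for all laws in Assumption~\ref{a2} such that
\begin{equation}\label{cond}
0\in S\quad\text{and none of }\phi,\phi',\phi'',\dots\text{ vanishes identically on }B .
\end{equation}
\end{theorem}

\begin{proof}
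\textbf{Range.} If $\phi$ were a polynomial on every interval $[-R,R]$, these polynomials would coincide, and $\phi$ would be a bounded polynomial, hence constant. So $\phi$ is not a polynomial on some $[-R_0,R_0]$. Then $S=B=[-R,R]$ satisfies~\eqref{cond} for $R\ge R_0$, and it suffices to prove~\eqref{conv} under~\eqref{cond}.

\noindent\textbf{Sampling.} An open ball that meets $\Theta$ has positive probability, so it almost surely contains infinitely many $\theta_i$. Applying this to the countably many balls with rational center and radius shows that $(\theta_i)$ is almost surely dense in $\Theta$.

\noindent\textbf{Density.} On this event, Lemma~\ref{mono} shows that the closed span of the $\phi_i$ contains all polynomials, and hence equals $H^s(\Omega)$. Therefore
\[
\sup_m E_{n,m}\le\operatorname{dist}\bigl(u^*,\operatorname{span}\{\phi_1,\dots,\phi_{nk}\}\bigr)\longrightarrow0 . \qedhere
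\]
\end{proof}

Uniform laws satisfy Assumption~\ref{a2}, and~\eqref{conv} implies $\lim_{n,m\to\infty}E_{n,m}=0$. Theorem~1 of~\cite{Yu} follows, with one law and one draw serving all domains and targets. The algorithms of~\cite{Yu} use $\phi=\tanh$ and uniform sampling. Since $\tanh$ is not a polynomial on any interval, every $R>0$ works in that case.

\section{Results}\label{results}
We first compare the proof with the existing ones. We then ask what happens when the sampling law is prescribed and may violate~\eqref{cond}. Assumptions~\ref{a1}--\ref{a2} hold throughout.

\subsection{Comparison with existing proofs}
Compared with~\cite{Yu}, the embedding lemma, the Sobolev spaces on the embedded image and the theorem of~\cite{DeRyck} all disappear. The reason is that the feature nodes are wired directly to the output, and they already suffice.

Compared with the two-stage argument for random networks, three steps are saved. There is no deterministic network to construct and then perturb, because continuity of the scalar function $F$ accounts for the sampling. There is no reduction to one variable by ridge functions or Fourier transforms, and no separate treatment of derivatives, because $s$ enters Lemma~\ref{mono} only through the inner product. Finally, the bias may depend on $\alpha$. We therefore do not need a single point at which all derivatives of $\phi$ are nonzero, which is assumed in~\cite{Mhaskar} and obtained in~\cite{Pinkus} from a theorem based on Baire category.

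\subsection{Impact of the initialization range}
Some relation between the law and the activation is unavoidable.

\begin{proposition}[A Necessary Condition]\label{flat}
Suppose that $\phi'$ vanishes on $B$. For $\Omega=[-1,1]$, $s=2$ and $u^*(x)=x$, almost surely $\inf_{n,m}E_{n,m}>0$.
\end{proposition}

\begin{proof}
Almost surely $\phi_i'(0)=w_i\phi'(b_i)=0$ for all $i$. By the chain rule, $u'(0)=0$ for every $u\in V_{n,m}$. The functional $u\mapsto u'(0)$ is bounded on $H^2(\Omega)$ and equals $1$ at $u^*$.
\end{proof}

For example, take a bump function $\phi$ supported in $[2,3]$ and the uniform law on $[-1,1]$. Assumptions~\ref{a1}--\ref{a2} hold, but approximation fails. The feature map is not an immersion at $0$, so Lemma~1 of~\cite{Yu} also fails for this law. Its proof requires $\phi'\not\equiv0$ on $B$ for the positive definiteness claimed there at $\x=0$, and it later appeals to full support, which Assumption~\ref{a2} excludes.

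When the weights are sampled around the origin, Proposition~\ref{flat} is the only obstruction. The proof lets the first layer imitate affine maps, a familiar device for deep networks (see, e.g.,~\cite{Kidger}).

\begin{theorem}[Sharp Condition]\label{sharp}
Suppose that $0\in S$ and that the support $S'$ of the enhancement weights contains an interval $[-\rho,\rho]$ with $\rho>0$. If $\phi'$ does not vanish identically on $B$, then almost surely, for every $\Omega$, every $s$ and every $u^*\in H^s(\Omega)$,
\[
\lim_{n\to\infty}\lim_{m\to\infty}E_{n,m}=0 .
\]
\end{theorem}

\begin{proof}
\textbf{Sampling.} Let $B'$ be the support of the enhancement biases. As in Theorem~\ref{main}, almost surely every neighborhood of each $\theta_i$ contains infinitely many feature parameters, and for every $n$ the enhancement parameters are dense in $(S')^{nk}\times B'$. The closure $W_n$ of $\bigcup_mV_{n,m}$ is then the closed span of $\phi_1,\dots,\phi_{nk}$ and all functions
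\[
\xi\Bigl(\sum_{i=1}^{nk}a_i\phi_i+\beta\Bigr),\qquad a_i\in S',\ \beta\in B'.
\]
Since $0\in S'$, the spaces $W_n$ increase. Moreover $\lim_mE_{n,m}=\operatorname{dist}(u^*,W_n)$. It thus suffices to show that the closure $W$ of $\bigcup_nW_n$ is $H^s(\Omega)$.

\noindent\textbf{Feature layer.} Fix $\beta\in B'$ and an affine function $\ell$. As $B$ has no isolated points and $\phi'\not\equiv0$ on $B$, also $\phi\not\equiv0$ on $B$. Apply Lemma~\ref{mono} with $|\alpha|\le1$ in $H^r(\Omega)$, for an integer $r>s+D/2$. This space embeds continuously in $C^s(\Omega)$~\cite[Theorem~4.12]{Adams}, so $\ell-\beta$ is a $C^s$-limit of finite sums $\sum c_i\phi_i$.

Given such a sum, choose an integer $M>\max_i|c_i|/\rho$. Replace each $\phi_i$ by the mean of $M$ feature nodes with parameters close to $\theta_i$, using no index twice. The change is arbitrarily small in $C^s(\Omega)$, and the new coefficients $c_i/M$ lie in $[-\rho,\rho]$. Giving all other nodes the coefficient $0$, we find that $\ell$ is a $C^s$-limit of functions $g$ with $\xi\circ g\in W$. By the chain rule, $\xi\circ\ell\in W$.

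\noindent\textbf{Enhancement layer.} Since $\xi$ is bounded and non-constant, neither $\xi$ nor any of its derivatives vanishes identically on $\R$. Lemma~\ref{mono}, applied to $\xi$ and a dense sequence in $\R^D\times\R$, shows that $W$ contains all polynomials.
\end{proof}

Taking $m\to\infty$ at fixed $n$ is also the order used in the proof in~\cite{Yu}. For the uniform law on $[-R,R]$ there are now three cases. If $\phi$ is constant on $[-R,R]$, universal approximation fails. If it is a non-constant polynomial there, universal approximation holds as an iterated limit. Otherwise it holds uniformly in $m$.

\subsection{Impact of the activation and the weight distribution}
Analyticity is known to relax the restrictions on the parameters of a shallow network~\cite{SW,Hornik93}. Here it removes~\eqref{cond} altogether.

\begin{proposition}[Analytic Activations]\label{analytic}
If $\phi$ is real analytic, the conclusion of Theorem~\ref{main} holds for all laws in Assumption~\ref{a2}.
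\end{proposition}

\begin{proof}
Almost surely $(\theta_i)$ is dense in $\Theta$. Let $v$ be orthogonal to all $\phi_i$, and define $F$ as in Lemma~\ref{mono} with $\sigma=\phi$. All derivatives of $F$ vanish on $\Theta$, since that step did not use $0\in S$. The function $\phi$ extends holomorphically to a neighborhood of $\R$ and $\Omega$ is compact, so $F$ is real analytic on $\R^{D+1}$. Hence $F\equiv0$, and~\eqref{identity} gives $\phi^{(|\alpha|)}(b)\langle v,\x^\alpha\rangle=0$ for all $\alpha$ and all $b\in\R$. As $\phi$ is not a polynomial, $v$ is orthogonal to all polynomials, and $v=0$. So the $\phi_i$ span a dense subspace, which gives~\eqref{conv}.
\end{proof}

Two examples show the limits of Theorem~\ref{sharp} for general activations. Let $\phi(t)=t$ on $[-2,4]$, let $\xi$ be a bump function supported in $[-1,0]$, and take $\Omega=[0,1]$ and $u^*(x)=x^2$. In both examples the feature nodes are affine on $\Omega$.
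\begin{itemize}
\item \textbf{The hypothesis on the weights cannot be dropped.} Let all parameters be uniform on $[1,2]$. The argument of $\xi$ is always positive, so every enhancement node vanishes and every output is affine. Approximation fails, although the feature map is an embedding.
\item \textbf{The iterated limit cannot be replaced by an unrestricted double limit.} Let all parameters be uniform on $[-1,2]$, so that Theorem~\ref{sharp} applies. By the law of large numbers, the argument of $\xi$ in $h_{n,j}$, divided by $nk$, tends in probability to $(x+1)/4$ uniformly on $\Omega$. For each fixed $m$, all outputs are therefore affine with probability tending to $1$ as $n\to\infty$.
\end{itemize}

\section{Conclusion}
The universal approximation theorem for PIBLS follows from one differentiation identity and the density of polynomials. The same argument gives almost sure convergence in every Sobolev space of integer order, covers every continuous law for $\tanh$, and identifies the uniform laws that work for a general smooth activation.

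Like the theorem of~\cite{Yu}, these results concern the approximation power of the nodes. They give no rate and do not address the convergence of the collocation solver. For non-analytic activations, we have not classified the laws that fall outside Theorems~\ref{main} and~\ref{sharp} and Proposition~\ref{flat}.

\end{document}
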